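\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{A Quasi-Polynomial Approximation Scheme for Static Probabilistic
Lot-Sizing with Independent, Tabulated Demands and No Loss of Service Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider static lot-sizing under a joint chance constraint with a service
level of at least $1/2$. Demands are independent and integer-valued, and their
distributions are arbitrary and given as complete tables. For arbitrary
nonnegative setup, production and holding costs, we give a deterministic
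quasi-polynomial time algorithm that finds a plan of cost at most $1+\delta$
times the optimum. The plan satisfies the original chance constraint under the
true distribution, with no violation. We also show that the problem is NP-hard,
and that it has no efficient polynomial-time approximation scheme unless
$\mathrm{FPT}=\mathrm{W}[1]$. If demand values are instead encoded in binary,
then approximation within any constant factor is NP-hard.
\end{abstract}

\section{Introduction}

This paper concerns the static probabilistic lot-sizing (SPLS) problem. A
planner fixes all production quantities before any demand is observed. The plan
must avoid every stockout over the horizon with probability at least
$1-\epsilon$, and its expected setup, production and holding cost should be as
small as possible. We ask whether a near-optimal plan can be computed that
really attains this service level.

\citet{ww} solve the deterministic problem by dynamic programming. \citet{bt}
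show that the static stochastic problem reduces to a deterministic one if each
period has its own service constraint. For adaptive inventory control with
independent discrete demands and convex costs, \citet{halman} give a fully
polynomial approximation scheme. In these models one number summarizes the
past. Under a joint chance constraint, the past is summarized by a whole
distribution, that of the cumulative demand on the paths with no stockout so far.

\citet{br} treat a version of SPLS by enumerating $p$-efficient points
\citep[see][]{dpr}, of which there can be exponentially many. Most later work
replaces the distribution by a sample \citep{la,gc}. The sampled problem is an
integer program that can be strengthened by mixing inequalities \citep{lan,k12}.
\citet{lk}, whose study is our starting point, combine these inequalities with
the setup variables and give a compact model of the holding cost. Their test
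instances are samples from independent discrete demands. These methods have no
subexponential bound on their running time, and the optimum of a sampled problem
need not be feasible for the true distribution.

Approximation algorithms for chance-constrained programs commonly allow the risk
to exceed $\epsilon$. See \citet{xa} for covering problems and \citet{de} for
the stochastic knapsack problem. In SPLS an arbitrarily small excess can change
the optimal cost by an unbounded factor (Example~\ref{ex}). To our knowledge, no
approximation scheme that preserves the service level was known for general
independent demands.

We give such a scheme, running in quasi-polynomial time, for tabulated integer
demands and $\epsilon\le1/2$. The results are stated in Section~\ref{sec:model}.
In Section~\ref{sec:blocks} we divide the horizon into polylogarithmically many
blocks. Within a block, we estimate the service level by a path length in a
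network, with an error that is proportional to the probability gained by taking
the maximum of two plans. In Section~\ref{sec:scheme} we take such maxima on a
cheap part of the horizon, and show that the gain pays for all errors, however
small or large they are. Section~\ref{sec:hard} and Appendix~\ref{sec:binary}
contain the hardness results. The scheme is a complexity result rather than a
practical method, and we leave open whether a polynomial-time scheme exists.

\section{Problem Formulation}\label{sec:model}

The demands $\xi_1,\dots,\xi_n$ are independent and take values in
$\{0,\dots,U\}$, where $U\ge1$. They are \emph{tabulated}: the input lists the
rational probabilities of all $U+1$ values in each period. It also contains
$\epsilon$ and nonnegative rational setup, production and holding costs
$f_t,c_t,h_t$. Probabilities and costs are written in binary. Let $L\ge n(U+1)$
be the input length.

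Let $D_t=\xi_1+\dots+\xi_t$ and $I_t(y)=\E(y-D_t)^+$. A \emph{plan} is a
sequence $0=Y_0\le Y_1\le\dots\le Y_n$ of real cumulative production quantities.
Its cost is $C(Y)=\sum_tC_t(Y)$, where
\[
C_t(Y)=f_t\one[Y_t>Y_{t-1}]+c_t(Y_t-Y_{t-1})+h_tI_t(Y_t).
\]
A \emph{barrier} is any real sequence $b$, not necessarily monotone. A demand
path \emph{obeys} $b$ if $D_t\le b_t$ for all $t$, and $F(b)$ is the probability
of this event. The generic model of \citet{lk} is then
\begin{equation}\label{eq:spls}
\min\{C(Y): Y\text{ is a plan},\ F(Y)\ge1-\epsilon\}.
\end{equation}
For a given plan, both $C$ and $F$ can be evaluated exactly in polynomial time.

\begin{example}\label{ex}
Let $n=1$, $f_1=c_1=0$ and $h_1=1$. Let the demand be 1 with probability
$\epsilon'\in(\epsilon,1/2)$, and 0 otherwise. The optimal cost is
$1-\epsilon'$. If risk $\epsilon'$ is tolerated, then it is 0, no matter how
close $\epsilon'$ is to $\epsilon$.
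\end{example}

\begin{theorem}\label{thm:main}
For independent tabulated demands and $\delta\in(0,1]$, a deterministic algorithm
computes in time $2^{O(\delta^{-12}\log^7L)}$ a list of plans with the following
property. For every plan $Y^*$ with $F(Y^*)\ge1/2$, the list contains a plan $Y$
with
\[
F(Y)\ge F(Y^*)\qquad\text{and}\qquad C(Y)\le(1+\delta)C(Y^*).
\]
In particular, for each $\epsilon\le1/2$, the cheapest feasible plan in the list
is a $(1+\delta)$-approximate solution of \eqref{eq:spls}.
\end{theorem}

\begin{theorem}\label{thm:hard}
Problem \eqref{eq:spls} with independent tabulated demands is NP-hard, even if
$\epsilon\le1/2$ and $f=c=0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm
finds feasible $(1+\delta)$-approximate plans for these instances in time
$\phi(1/\delta)L^{O(1)}$ for a computable function $\phi$.
\end{theorem}

We need three facts about the cost. The symbol $\vee$ denotes the componentwise
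maximum.

\begin{proposition}\label{prop:cost}
Let $Y$ and $Y'$ be plans.
\begin{enumerate}
\item[(i)] Some integral plan bounded by $nU$ has cost at most $C(Y)$ and service
level at least $F(Y)$.
\item[(ii)] $C_t(Y\vee Y')\le C_t(Y)+C_t(Y')$ for every $t$.
\item[(iii)] Let $b_t=Y_t+\delta I_t(Y_t)$ and $Y^+_t=\min_{u\ge t}b_u$. Then
$Y^+$ is a plan, $F(Y^+)=F(b)$, and $C(Y^+)\le(1+\delta)C(Y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Replace each $Y_t$ by $\lfloor Y_t+\theta\rfloor$, with one $\theta$ uniform
on $[0,1)$. This adds no setup and does not lower $F$. It preserves the expected
production and holding costs, since $I_t$ is linear between integers. Fix the best
$\theta$ and truncate at $nU$.

(ii) An increment of $Y\vee Y'$ is at most the sum of the increments of $Y$ and
$Y'$, and its holding cost is one of their two holding costs.

(iii) We have $F(Y^+)=F(b)$ because $D_t$ is nondecreasing. Let
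$y_t=Y_t-Y_{t-1}$. Since $I_t(Y_t)\le I_{t-1}(Y_{t-1})+y_t$,
\[
Y^+_t-Y^+_{t-1}=(Y^+_t-b_{t-1})^+\le(b_t-b_{t-1})^+\le(1+\delta)y_t.
\]
Thus no setup is added. Finally,
$I_t(Y^+_t)\le I_t(b_t)\le(1+\delta)I_t(Y_t)$.
\end{proof}

\section{Estimates of the Service Level}\label{sec:blocks}

From now on $1/\delta$ is an integer, and $\eta\in(0,1/13]$ is a rational
parameter that we fix in Section~\ref{sec:scheme}.

\subsection{Existing Results}

For an integer random variable $X$, let $Q(X,k)$ be the largest probability that
$X$ lies in a set of $k$ consecutive integers. Adding an independent variable to
$X$ cannot increase $Q$. We use three classical inequalities for independent
$X_1,\dots,X_r$.
\begin{itemize}
\item \citet{harris}. If $\varphi$ is a bounded nondecreasing function of
$(X_1,\dots,X_r)$ and $\psi$ is a bounded nonincreasing one, then
$\E\varphi\psi\le\E\varphi\,\E\psi$.
\item L\'evy \citep[see][]{petrov}. If the $X_i$ are symmetric, then
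$\PP(\max_j|X_1+\dots+X_j|>x)\le2\PP(|X_1+\dots+X_r|>x)$.
\item Kolmogorov and Rogozin \citep{rogozin}. There is an absolute constant $c_0$
such that, for integer variables and $k\ge1$,
$Q(\sum_iX_i,k)\le c_0\big(\sum_i(1-Q(X_i,k))\big)^{-1/2}$.
\end{itemize}
We also borrow two algorithmic ideas. The enumeration of profiles with few steps
is as in \citet{bces}. Guessing a small sample of an optimal solution, and then
enforcing the resulting estimates in a linear program, is due to \citet{akk}.

\subsection{A Partition of the Horizon}

Given integers $a_s,\dots,a_e$ and $w\ge0$, the \emph{rise} of a demand path from
$u$ to $v>u$ is $(D_v-a_v)-(D_u-a_u)$. The pair $(u,v)$ is a \emph{surge} if this
rise exceeds $w$.

\begin{proposition}\label{prop:partition}
In polynomial time we can mark $O(\delta^{-2}\eta^{-1}\log L)$ periods and find,
for each maximal run $s+1,\dots,e$ of unmarked periods, nonnegative integers
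$w,a_s,\dots,a_e$ such that:
\begin{enumerate}
\item[(i)] the probability of a surge within $[s,e]$ is at most $\eta$;
\item[(ii)] if $s<t\le e$ and $y$ is an integer with $\PP(D_t\le y)\ge1/2$, then
\[
w\le\delta I_t(y)/12\qquad\text{and}\qquad -w\le y-a_t\le8I_t(y).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma_t$ be the largest $k\ge0$ with $Q(D_t,k)\le1/4$, and let
$k_t=\lfloor\delta\sigma_t/200\rfloor+1$. Both are nondecreasing in $t$. Start
with $s=0$, mark the first $t>s$ with $Q(D_t-D_s,k_s)<1-\eta/4$, and repeat from
$s=t$.

Let $s$ be 0 or a mark, and let $t$ be the $r$-th mark after $s$. The
Kolmogorov--Rogozin inequality gives $Q(D_t,k_s)\le2c_0/\sqrt{r\eta}$. Since
$2\sigma_s+1\le(400/\delta)k_s$,
\[
Q(D_t,2\sigma_s+1)\le\frac{800c_0}{\delta\sqrt{r\eta}}.
\]
Hence $\sigma+1$ at least doubles after $O(\delta^{-2}\eta^{-1})$ marks. As
$\sigma_n\le nU$, the bound on the number of marks follows.

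Consider a run $s+1,\dots,e$, and put $X_t=D_t-D_s$ and $k=k_s$. Let $m_t$ be the
smallest median of $X_t$, and let $z$ be the smallest integer with
$\PP(D_s\le z)\ge1/4$. Define $a_t=z+m_t$ and $w=4(k-1)$.

For an independent copy $X'$, we have $\PP(|X_e-X'_e|>k-1)\le\eta/2$, because $e$
is unmarked. By L\'evy's inequality, some fixed realization $x'$ of $X'$ satisfies
$\PP(\max_t|X_t-x'_t|>k-1)\le\eta$. This forces $|m_t-x'_t|\le k-1$, so that
$\PP(\max_t|X_t-m_t|>w/2)\le\eta$. This proves (i).

For $y$ as in (ii), $\PP(D_t\le y-\sigma_t)\ge1/4$. Therefore
$I_t(y)\ge\sigma_s/4$ and $w\le\delta\sigma_s/50\le\delta I_t(y)/12$. Next,
$\PP(D_t<a_t-w)<1/4+\eta<1/2$ gives $y\ge a_t-w$. Finally,
$\PP(D_t\le a_t)\ge1/8$ gives $I_t(y)\ge(y-a_t)/8$.
\end{proof}

\subsection{An Additive Estimate on a Block}

A \emph{calm block} is an interval $s+1,\dots,e$ of unmarked periods. It inherits
$w$ and $a$ from its run. Fix such a block for the rest of this section. A
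\emph{block plan} is an integer sequence $0\le Y_s\le\dots\le Y_e\le nU$ with
$\PP(D_t\le Y_t)\ge1/2$ for $s<t\le e$.

Let $\lambda_t(Y)$ be $Y_t-a_t$ rounded up to the grid
$\{0\}\cup\{\lfloor(1+\delta/16)^i\rfloor:i\ge0\}$. Define the barriers
$Y^{(j)}_t=a_t+\lambda_t(Y)+jw$ for $s<t\le e$. They are monotone in $Y$, and
Proposition~\ref{prop:partition}(ii) gives
\begin{equation}\label{eq:slack}
Y_t\le Y^{(0)}_t\le Y^{(5)}_t\le Y_t+6w+\tfrac\delta2I_t(Y_t)
\le Y_t+\delta I_t(Y_t).
\end{equation}
For $s<u\le e$, the \emph{staircase of $Y$ from $u$} is the barrier
\[
S_u(Y)_t=a_t+\min_{u\le v\le t}\lambda_v(Y),\qquad u\le t\le e.
\]
Only $O(\delta^{-1}\log L)$ grid values occur, so there are
$2^{O(\delta^{-1}\log^2L)}$ staircases. Clearly $S_u(Y)\le Y^{(0)}$. In the other
direction, comparing period $t$ with the minimizing period $v$ shows the
following.
\begin{itemize}
\item[(S)] If a path obeys $Y^{(j)}$ on $[u,t]$ and no rise within $[u,t]$ exceeds
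$j'w$, then it obeys $S_u(Y)+(j+j')w$ on $[u,t]$.
\end{itemize}

Write $\E_x$ for expectation when the block is entered with $D_s=x$, and $A(b)$
for the event that the path obeys $b$ on the block. Let $\nu\ge0$ be a measure on
$\{0,\dots,sU\}$, and let $g\ge0$ be a nonincreasing function on
$\{0,\dots,eU\}$. They will represent the past and the future. Define
\begin{equation}\label{eq:mu}
\mu(E)=\sum_x\nu(x)\,\E_x[\one_E\,g(D_e)],\qquad
K(b)g(x)=\E_x[\one_{A(b)}\,g(D_e)].
\end{equation}
The function $K(b)g$ is again nonincreasing.

\begin{proposition}\label{prop:harris}
For every barrier $b$ and every stopping time $\tau\in\{s,\dots,e,\infty\}$,
\[
\mu\big(A(b),\ \tau\le e,\ \text{a surge within }[\tau,e]\big)
\le\eta\,\mu\big(A(b),\ \tau\le e\big).
\]
\end{proposition}

\begin{proof}
Condition on the path up to $\tau$. As a function of the remaining demands,
$\one_{A(b)}g(D_e)$ is nonincreasing. The indicator of a surge within $[\tau,e]$ is
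nondecreasing and has mean at most $\eta$. Apply Harris's inequality.
\end{proof}

Let $\rho$ be the last period at which a surge within $[s,e]$ starts, with
$\rho=s$ if there is none. Given a \emph{reference barrier} $r$, define the event
\[
T_r(Y)=\{\text{the path obeys }r\text{ on }[s+1,\rho]\text{ and }
S_{\rho+1}(Y)+5w\text{ on }[\rho+1,e]\}.
\]
Each path is thus tested against only one staircase of $Y$. We abbreviate
$A[Y]=A(Y^{(5)})$.

\begin{proposition}\label{prop:estimate}
For every block plan $Y$ we have $T_r(Y)\subseteq A(r\vee Y^{(5)})$, and
\begin{align}
\mu\big(A(Y^{(4)})\setminus T_r(Y)\big)
&\le\eta\,\mu\big(A(Y^{(4)})\setminus A(r)\big),\label{eq:complete}\\
\mu\big(T_r(Y)\setminus A[Y]\big)
&\le\eta\,\mu\big(A(r\vee Y^{(5)})\setminus A[Y]\big).\label{eq:sound}
\end{align}
Both $\mu(T_r(Y))$ and $\mu(T_r(Y)\setminus A(r))$ have the form
$\sum_{u=s}^{e-1}\psi_u(S_{u+1}(Y))$, where each value of $\psi_u$ is computable in
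polynomial time.
\end{proposition}

\begin{proof}
The inclusion holds because $S_u(Y)\le Y^{(0)}$. There is no surge within
$[\rho+1,e]$. By (S), a path in $A(Y^{(4)})\setminus T_r(Y)$ therefore violates
$r$ at or before $\rho$. Hence it has a surge within $[\tau,e]$, where $\tau$ is
its first violation of $r$. Proposition~\ref{prop:harris} with $b=Y^{(4)}$ gives
\eqref{eq:complete}. Similarly, a path in $T_r(Y)\setminus A[Y]$ first violates
$Y^{(5)}$ at some $\tau\le\rho$, and Proposition~\ref{prop:harris} with
$b=r\vee Y^{(5)}$ gives \eqref{eq:sound}.

For the last claim, split the events according to $\rho=u$. Each term is computed
by a recursion over the periods. Its state records $D_t$, $D_u$, the minimum of
$D_v-a_v$ over $u<v\le t$, whether a surge from $u$ has occurred, and whether $r$
has been violated.
\end{proof}

\subsection{A Short Description of a Block}

The next result describes the effect of a block with a small \emph{relative} error
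at every $x$, including those from which a stockout is almost certain.

\begin{proposition}\label{prop:sketch}
Let $k=\lceil2\eta^{-2}\ln(4L)\rceil$. For every block plan $Y$ and nonincreasing
$g\ge0$, there is a nonincreasing function $\hat g$ with
\begin{equation}\label{eq:sketch}
(1-\eta^2)^2K(Y^{(0)})g\le\hat g\le(1+\eta^2)K(Y^{(4)})g,
\end{equation}
which is computable in polynomial time from $g$, $S_{s+1}(Y)$ and a list of at
most $k$ pairs $(u,S_u(Y))$.
\end{proposition}

\begin{proof}
Write $S_u=S_u(Y)$ and $B=S_{s+1}+4w$. For $s<u\le e$, let $p_u$ be the
probability that $(u-1,u)$ is a surge. These events are independent, so
$\prod_u(1-p_u)\ge1-\eta$, and hence $\sum_up_u/(1-p_u)\le2\eta$.

Let $E_u$ be the event that $(u-1,u)$ is a surge, there is no surge within
$[s,u-1]$ or within $[u,e]$, and the path obeys $S_{s+1}+w$ on $[s+1,u-1]$ and
$S_u+w$ on $[u,e]$. These events are disjoint. Put
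\[
H_u(x)=\E_x[\one_{E_u\setminus A(B)}\,g(D_e)],\qquad H=K(B)g+\sum_uH_u.
\]
All paths counted in $H$ obey $Y^{(4)}$, so $H\le K(Y^{(4)})g$.

Call a path \emph{exceptional} if it has surges $(u,v)$ and $(u',v')$ with
$v\le u'$. Apply Proposition~\ref{prop:harris} first with $\tau$ the earliest end
of a surge, and then with $\tau=s$. This shows that exceptional paths contribute
at most an $\eta^2$ fraction of $K(Y^{(0)})g(x)$. Take any other path that obeys
$Y^{(0)}$. If some $(u-1,u)$ is a surge, then the path lies in $E_u$ by (S).
Otherwise no rise exceeds $3w$, since a larger rise would split into two surges at
the first period where it exceeds $w$. The path then lies in $A(B)$ by (S). Thus
$H\ge(1-\eta^2)K(Y^{(0)})g$.

Next, take a path in $E_u$ and replace $\xi_u$ by any value for which $(u-1,u)$ is
not a surge. The new path is lower, so it obeys $Y^{(1)}$ and $g(D_e)$ does not
decrease. None of its rises exceeds $3w$, so it obeys $B$. By independence,
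\[
H_u\le\frac{p_u}{1-p_u}\,K(B)g.
\]
Draw an index $u$ with probability $\pi_u=p_u/(2\eta(1-p_u))$, and draw nothing
with the remaining probability. The variable $H_u(x)/\pi_u$, taken to be 0 if
nothing is drawn, has mean $\sum_uH_u(x)$ and lies in $[0,2\eta K(B)g(x)]$. By
Hoeffding's inequality, the average of $k$ independent draws differs from its mean
by more than $\eta^2K(B)g(x)$ with probability at most
$2e^{-k\eta^2/2}\le1/(2L)$. There are at most $L$ values of $x$, so some list of
draws is accurate for all of them.

Adding $K(B)g$ to this average gives a function between $(1-\eta^2)H$ and
$(1+\eta^2)H$, which satisfies \eqref{eq:sketch}. Let $\hat g(x)$ be its minimum
over $\{0,\dots,x\}$. Both bounds in \eqref{eq:sketch} are nonincreasing, so they
hold for $\hat g$ as well.
\end{proof}

\section{A scheme that preserves the service level}\label{sec:scheme}

Fix a plan $Y^*$ with $F(Y^*)\ge1/2$. By Proposition~\ref{prop:cost}(i), we may
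assume that it is integral and bounded by $nU$. Let $C^*=C(Y^*)$. We construct a
plan from a small amount of guessed information about $Y^*$. The algorithm tries
all guesses, skips those for which a step is infeasible, and lists the resulting
plans. We analyze the correct guess.

\subsection{The Guessed Information}

For $j=1,\dots,1/\delta$, guess the first period in which the accumulated cost of
$Y^*$ reaches $j\delta C^*$. These periods separate the remaining ones into at
most $2/\delta$ intervals, called \emph{groups}. On each group, $Y^*$ costs at most
$\delta C^*$.

Each guessed or marked period forms a \emph{singleton block}. The maximal
intervals of other periods are calm blocks, and each lies in one group. Number all
blocks $1,\dots,M$ from left to right, so that
$M=O(\delta^{-2}\eta^{-1}\log L)$. Take
$\eta=\delta^3/(c_1\lceil\log_2L\rceil)$ and $\gamma=\exp(3M\eta^2)-1$. For a
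sufficiently large integer constant $c_1$,
\begin{equation}\label{eq:param}
3\eta+6\gamma\le\delta/4,\qquad(1-2\eta^2)^M\ge1/2.
\end{equation}
Guess the values of $Y^*$ at all block boundaries. This fixes the plan on the
singleton blocks, where we put $Y^{(j)}=Y$ for every $j$. Let $K_i$ be the operator
\eqref{eq:mu} of block $i$.

\paragraph{Estimates of the future.}
Put $\hat g_M=1$. For a singleton block, let $\hat g_{i-1}=K_i(Y^*)\hat g_i$. For a
calm block, guess the data of Proposition~\ref{prop:sketch} for $Y^*$ and
$g=\hat g_i$, and let $\hat g_{i-1}$ be the resulting function. Note that
$\hat g_i\le(1+\eta^2)^M\le2$.

The analysis also uses functions $g_i$ that the algorithm does not know. Put
$g_M=1$, and let $g_{i-1}(x)$ be the point closest to $\hat g_{i-1}(x)$ in the
interval
\[
\big[K_i(Y^{*(0)})g_i(x),\ K_i(Y^{*(4)})g_i(x)\big].
\]
If $g_i$ and $\hat g_i$ agree within a factor $\chi\ge1$, then by
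\eqref{eq:sketch} $g_{i-1}$ and $\hat g_{i-1}$ agree within a factor
$\chi\exp(3\eta^2)$. Backward induction therefore gives
\begin{equation}\label{eq:potential}
g_0(0)\ge F(Y^*),\qquad g_{i-1}\le K_i(Y^{*(4)})g_i,\qquad
|g_i-\hat g_i|\le\gamma\hat g_i.
\end{equation}

\paragraph{Admissible plans.}
Guess a power of two $\kappa$ with $\delta C^*/(2n)<\kappa\le\delta C^*/n$. If
$C^*=0$, take $\kappa$ below every positive period cost of an integral plan. The
\emph{rounded cost} of a block plan is
$\sum_{s<t\le e}\lfloor C_t(Y)/\kappa\rfloor$. Guess it for $Y^*$ on each calm
block. A block plan is \emph{admissible} if it has the same $Y_s$, $Y_e$,
$S_{s+1}(Y)$ and rounded cost as $Y^*$. Its true cost then exceeds that of $Y^*$ on
the block by at most $(e-s)\delta C^*/n$.

The staircase $S_u(Y)$ is determined by $Y_u$ and $S_{u+1}(Y)$. Hence the
admissible plans are the source--sink paths of an acyclic network, whose nodes
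record $u$, $Y_u$, $S_{u+1}(Y)$ and the rounded cost of periods $u+1,\dots,e$. The
size of this network is at most
\[
W=2^{O(\delta^{-1}\log^2L)}.
\]
By Proposition~\ref{prop:estimate}, $\mu(T_r(Y))$ and
$\mu(T_r(Y)\setminus A(r))$ are path lengths in it.

\subsection{The Treatment of One Block}

We process the blocks from left to right and choose an independent random plan for
each. Let $\nu_i(x)$ be the probability that the path obeys the barriers $Y^{(5)}$
chosen in blocks $1,\dots,i$ and ends block $i$ at $x$. Here $\nu_0$ is the unit
mass at 0. These probabilities are computed exactly.

Consider a calm block $i$. Define $\mu$ by \eqref{eq:mu} with $\nu=\nu_{i-1}$ and
$g=\hat g_i$, and define $\tilde\mu$ in the same way with $g=g_i$. Let
$A^*=A(Y^{*(4)})$. We first find a reference plan $P$, together with a more
expensive \emph{reserve} plan $R$ that does at least as well as $Y^*$.

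\begin{proposition}\label{prop:reserve}
In time polynomial in $W$ and in the encoding length of $\nu_{i-1}$ and
$\hat g_i$, we can list pairs $(P,R)$, where $P$ is admissible and $R\ge P$ is the
maximum of three admissible plans, such that at least one pair satisfies
\begin{equation}\label{eq:reserve}
\mu(A[R])\ge\mu(A^*)+\alpha/2,\qquad\text{where }\alpha=\mu(A^*\setminus A[P]).
\end{equation}
\end{proposition}

\begin{proof}
Start with any admissible $P$ and put $r=P^{(5)}$. By two longest path
computations, find admissible plans $P'$ and $Z$ that maximize $\mu(T_r(\cdot))$
and $\mu(T_r(\cdot)\setminus A(r))$, respectively. List $P$ with
$R=P\vee P'\vee Z$, and repeat with $P'$ in place of $P$.

Suppose that the current pair violates \eqref{eq:reserve}. Let
$d=\mu(A^*)-\mu(A[P])$ and $d'=\mu(A^*)-\mu(A[P'])$. Since $Y^*$ is admissible,
\eqref{eq:complete} gives
\[
d+\alpha/2>\mu(A[R])-\mu(A[P])\ge\mu(T_r(Z)\setminus A(r))\ge(1-\eta)\alpha.
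\]
Thus $d>0$ and $\alpha\le4d$. Next, combine \eqref{eq:complete} for $Y^*$, the
optimality of $P'$, and \eqref{eq:sound} for $P'$. This yields
\[
d'\le\eta\alpha+\eta\big(\mu(A[R])-\mu(A[P'])\big)
\le\tfrac32\eta\alpha+\eta d'.
\]
Hence $d'\le6\eta d/(1-\eta)\le d/2$.

All values of $\mu$ are multiples of $1/q$ for a known common denominator $q$, and
initially $d\le2$. A positive $d$ cannot fall below $1/q$, so one of the first
$\lceil\log_2q\rceil+3$ pairs satisfies \eqref{eq:reserve}.
\end{proof}

Guess which pair satisfies \eqref{eq:reserve}. Put $r=P^{(5)}$ and
$r_0=S_{s+1}(Y^*)+5w$. Let $\mu_x$ be the measure $\mu$ with $\nu_{i-1}$ replaced
by the unit mass at $x$. We choose a distribution over admissible plans $Y$ by
solving
\begin{subequations}\label{eq:lp}
\begin{align}
\max\ &\E\,\mu(T_r(Y))\\
\text{s.t. }&\E\,\mu_x(T_{r_0}(Y))\ge(1-2\eta^2)\hat g_{i-1}(x),
&x=0,\dots,sU.\label{eq:lpc}
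\end{align}
\end{subequations}
This is a linear program over the unit flows of the network. We take an optimal
vertex and decompose it into at most $W$ paths. The expected gain from adding the
reserve is
\[
G_i=\E\,\mu\big(A[Y\vee R]\setminus A[Y]\big).
\]

\begin{proposition}\label{prop:block}
Program \eqref{eq:lp} is feasible, and its solution satisfies
\begin{align}
\E\,K_i(Y^{(5)})\hat g_i&\ge(1-2\eta^2)\hat g_{i-1},\label{eq:keep}\\
\tilde\mu(A^*)-\E\,\tilde\mu(A[Y])&\le\tfrac\delta4\,G_i.\label{eq:loss}
\end{align}
\end{proposition}

\begin{proof}
By (S), every path in $A^*\setminus A(r_0)$ has a surge. Hence
$\mu_x(A^*\setminus A(r_0))\le\eta\mu_x(A^*)$ by Proposition~\ref{prop:harris}. Now
\eqref{eq:complete} and \eqref{eq:sketch} give
\[
\mu_x(T_{r_0}(Y^*))\ge(1-\eta^2)\mu_x(A^*)\ge(1-2\eta^2)\hat g_{i-1}(x),
\]
so the unit mass at $Y^*$ is feasible. Every admissible $Y$ has $r_0\le Y^{(5)}$,
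and therefore $T_{r_0}(Y)\subseteq A[Y]$. Thus \eqref{eq:lpc} implies
\eqref{eq:keep}.

Let $\Delta=\mu(A^*)-\E\mu(A[Y])$, which may be negative. By \eqref{eq:reserve},
$G_i\ge\Delta+\alpha/2$, that is,
\begin{equation}\label{eq:alpha}
\alpha+G_i\le3G_i-2\Delta.
\end{equation}
Optimality in \eqref{eq:lp}, together with \eqref{eq:complete}, \eqref{eq:sound}
and $R\ge P$, gives $\Delta\le\eta(\alpha+G_i)$. By \eqref{eq:alpha}, it follows
that $\Delta\le3\eta G_i$. We also have
\[
\E\mu(A^*\setminus A[Y])\le\alpha+\E\mu(A[P]\setminus A[Y])
\le\alpha+G_i\le3G_i-2\Delta.
\]
Cancel the paths common to $A^*$ and $A[Y]$, and use
$|g_i-\hat g_i|\le\gamma\hat g_i$ on the others:
\begin{align*}
\tilde\mu(A^*)-\E\tilde\mu(A[Y])
&\le(1+\gamma)\E\mu(A^*\setminus A[Y])-(1-\gamma)\E\mu(A[Y]\setminus A^*)\\
&=(1-\gamma)\Delta+2\gamma\,\E\mu(A^*\setminus A[Y])\\
&\le(1-5\gamma)\Delta+6\gamma G_i\ \le\ (3\eta+6\gamma)G_i.
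\end{align*}
Inequality \eqref{eq:param} completes the proof.
\end{proof}

\subsection{The Complete Plan}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The random block plans agree with $Y^*$ at the block boundaries, so together they
form a random plan $Y$. Put $G_i=0$ for singleton blocks. By \eqref{eq:potential}
and \eqref{eq:loss},
\[
\sum_x\nu_i(x)g_i(x)\ge\sum_x\nu_{i-1}(x)g_{i-1}(x)-\tfrac\delta4G_i.
\]
Summing over the blocks, we obtain
\begin{equation}\label{eq:total}
\E F(Y^{(5)})\ge F(Y^*)-\tfrac\delta4\sum_iG_i.
\end{equation}

\emph{Service level.} Guess a group $J$ with
$\sum_{i\in J}G_i\ge(\delta/2)\sum_iG_i$. Obtain $\bar Y$ from $Y$ by taking the
maximum with the reserve plan on every block of $J$.

For $i\in J$, consider the demand paths that obey $Y^{(5)}$ outside block $i$, and
obey $\bar Y^{(5)}$ but not $Y^{(5)}$ inside it. These sets of paths are disjoint
for different $i$. All of them count toward $F(\bar Y^{(5)})$, and none toward
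$F(Y^{(5)})$. By \eqref{eq:keep} and the independence of the block plans, a path
that ends block $i$ at $x$ obeys $Y^{(5)}$ from then on with probability at least
$(1-2\eta^2)^M\hat g_i(x)\ge\hat g_i(x)/2$. Hence the $i$-th set has expected
probability at least $G_i/2$. With \eqref{eq:total},
\[
\E F(\bar Y^{(5)})\ge\E F(Y^{(5)})+\tfrac12\sum_{i\in J}G_i\ge F(Y^*).
\]
For each of the at most $W^M$ realizations of $\bar Y$, we list the plan
$\bar Y^+$ of Proposition~\ref{prop:cost}(iii). By \eqref{eq:slack}, one of them
has $F(\bar Y^+)\ge F(Y^*)$.

\emph{Cost.} Every realization has $C(Y)\le(1+\delta)C^*$. Any choice of
admissible plans on the blocks of $J$ costs at most $2\delta C^*$ in total. By
Proposition~\ref{prop:cost}(ii), the reserves add at most $6\delta C^*$. Therefore
\[
C(\bar Y^+)\le(1+\delta)(1+7\delta)C^*\le(1+15\delta)C^*.
\]
Rescaling $\delta$ gives the stated factor.

\emph{Running time.} We have $M=O(\delta^{-5}\log^2L)$ and, in
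Proposition~\ref{prop:sketch}, $k=O(\delta^{-6}\log^3L)$. Each $\hat g_{i-1}$
arises from $\hat g_i$ by a linear map of polynomial encoding length, followed by
taking minima. Hence all $\hat g_i$ have encoding length polynomial in $L$ and
$1/\delta$. The constraints of \eqref{eq:lp} do not involve $\nu_{i-1}$, so its
vertices, and consequently all $\nu_i$, have encoding length $W^{O(1)}$. Thus
Proposition~\ref{prop:reserve} lists $W^{O(1)}$ pairs per block. The number of
guesses and the total work are bounded by
$W^{O(kM)}=2^{O(\delta^{-12}\log^7L)}$.
\end{proof}

\begin{remark}
The scheme extends to any number of items that have mutually independent
tabulated demands, separate costs, and one joint service level $1-\epsilon\ge1/2$.
In a feasible solution every item has service level at least $1/2$, so it suffices
to pick one plan from each item's list. This is a multiple-choice knapsack problem.
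The usual dynamic program rounds only the costs, and maximizes the product of the
service levels exactly.
\end{remark}

\section{Hardness of Approximation}\label{sec:hard}

In this section we hide an explicit set of scenarios among the rare paths of
independent demands. The construction uses a set system in the style of
\citet{nw} and the sum-of-squares device of \citet{behrend}. Notation is local to
this section.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from deciding whether a graph has a clique of size $k\ge3$. This problem
is NP-hard, and W[1]-hard with parameter $k$ \citep{df}. Let the graph have vertex
set $V$ and edges $1,\dots,m$, where $m\ge r:=\binom k2$.

\emph{Sets.} Put $\beta=\lceil\log_2|V|\rceil$, $s=k(k+1)\beta$, $q=6k(k+1)$ and
$T=sq+1$. A random word of length $s$ over $q$ letters agrees with a fixed word in
at least $\beta$ places with probability at most
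$\binom s\beta q^{-\beta}<1/|V|$. By conditional expectations, we can assign words
to the vertices one at a time so that any two agree in fewer than $\beta$ places.
View each word as an $s$-element subset of $\{1,\dots,T-1\}$, and let $S_j$ be the
union of the subsets of the two ends of edge $j$.

For the $r$ edges of a $k$-clique, $|\bigcup S_j|\le ks$. If there is no
$k$-clique, then any $r$ edges meet at least $k+1$ vertices, and
$|\bigcup S_j|\ge(k+1)s-\binom{k+1}2\beta=ks+s/2$.

\emph{Demands.} Let $\ell=(T-1)/\beta=O(k^4)$, $v_{T-1}=1$ and
$v_t=\lceil(1+1/\ell)v_{t+1}\rceil$. Then $v_1\le(\ell+1)\exp(\beta)$, which is
polynomial in $|V|$. Define
\[
z_{j0}=v_1(\ell+1),\qquad z_{jt}=v_t(\ell+\one[t\in S_j])\quad(0<t<T),\qquad
z_{jT}=0.
\]
These numbers are nonincreasing in $t$. With $B=2T^2m$, put
\[
d_{jt}=B(z_{j,t-1}-z_{jt})+j,\qquad e_{jt}=(Tm^2+1)d_{jt}+j^2\qquad(1\le t\le T).
\]
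Let $d_j=\sum_td_{jt}$, $e_j=\sum_te_{jt}$, $U=\max_jd_j$ and $E=1+\max_je_j$.

The periods are $0,\dots,T$. The demand $\xi_0$ equals $d_j$ with probability
$\theta^{E-e_j}$ for each $j$, and otherwise takes its default value 0. For
$t\ge1$, the demand $\xi_t$ equals $U-d_{jt}$ with probability $\theta^{e_{jt}}$
for each $j$, and otherwise takes its default value $U$. Set
\[
1-\epsilon=\PP(\xi_0=0)+(r-\tfrac12)\theta^E.
\]
With $C_0=(T-1)\ell+ks$, the holding costs are $h_0=0$, $h_t=1/(Bv_t)$ for
$0<t<T$, and $h_T=C_0+s$. Choose $\theta>0$ of polynomial encoding length with
$(m+1)^{T+1}\theta<1/2$ and $(T+1)m\theta U\sum_th_t\le1/2$. The instance is
constructed in polynomial time, and $\epsilon\le1/2$.

\emph{Feasibility.} Write $Y_t=tU+b_t$. The default path has probability above
$1/2$, so feasible plans have $b\ge0$. They therefore serve all paths with
$\xi_0=0$.

Suppose that $b_T<1$. Consider a served path with $\xi_0=d_j$ that uses index
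$j_t$ in period $t$, where $j_t=0$ and $d_{0t}=0$ denote the default. It has
$\sum_td_{j_tt}\ge d_j$, and its probability is at most $\theta$ to the power
\[
E+(Tm^2+1)\Big(\sum_td_{j_tt}-d_j\Big)+\sum_tj_t^2-Tj^2.
\]
If $\sum_td_{j_tt}>d_j$, this exponent is at least $E+1$. In the case of equality,
reduction modulo $B$ gives $\sum_tj_t=Tj$, and the exponent is
$E+\sum_t(j_t-j)^2$.

Call the path with all $j_t=j$ \emph{scenario $j$}. It has probability exactly
$\theta^E$. All other served paths with $\xi_0\ne0$ have total probability below
$\theta^E/2$. Hence a plan with $b\ge0$ and $b_T<1$ is feasible if and only if it
serves at least $r$ scenarios. It serves scenario $j$ if and only if
$b_t\ge Bz_{jt}+(T-t)j$ for all $t$.

\emph{Cost.} For $b\ge0$, we have
$|I_t(Y_t)-b_t|\le\E|D_t-tU|\le(T+1)m\theta U$. Thus $C(Y)$ is within $1/2$ of
$\sum_th_tb_t$. If there is a $k$-clique, then the maximum of its $r$ scenarios is
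a feasible plan of cost at most $C_0+1$. If there is none, then every feasible plan
costs at least $C_0+s/2-1/2$. This follows from the bound on $|\bigcup S_j|$ when
$b_T<1$, and from the value of $h_T$ when $b_T\ge1$.

Since $s\ge12$ and $C_0=O(k^6s)$, a $(1+\delta)$-approximation with a suitable
$\delta=\Theta(k^{-6})$ distinguishes the two cases. Both claims follow.
\end{proof}

\appendix
\section{Demands encoded in binary}\label{sec:binary}

This appendix explains why Theorem~\ref{thm:main} assumes tabulated demands.

\begin{proposition}
Suppose that the demands are independent and that each takes two values, written
in binary. Then it is NP-hard to approximate \eqref{eq:spls} within any constant
factor, even if $\epsilon\le1/2$.
\end{proposition}

\begin{proof}
Given positive integers $a_1,\dots,a_{2r}$ with sum $2B$, it is NP-hard to decide
whether $r$ of them sum to $B$ \citep{gj}. Let $0<\theta<8^{-r}/2$. Let $\xi_0$ be
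$(2r+1)B$ with probability $\theta$, and 0 otherwise. For $1\le t\le2r$, let
$\xi_t$ be $2B-a_t$ with probability $\theta$, and $4B$ otherwise. The only nonzero
cost is $h_{2r}=1$, so everything may be produced in period 0.

Let $Z$ be the number of $r$-element subsets with sum at least $B$. By
complementation, $Z=\frac12\binom{2r}r$ in a no-instance, and $Z$ is larger by at
least 1 in a yes-instance. If $\xi_0\ne0$, then $D_{2r}\le8rB$ requires at least
$r$ low demands. Hence
\[
\PP(D_{2r}\le8rB)=1-\theta+\theta^{r+1}(1-\theta)^r(Z+\zeta),\qquad
0\le\zeta\le8^r\theta<\tfrac12.
\]
Let $1-\epsilon$ be this expression with $\frac12\binom{2r}r+\frac12$ in place of
$Z+\zeta$. In a yes-instance, producing $8rB$ is feasible and costs at most
$8rB\theta$. In a no-instance, at least $8rB+1$ must be produced. This costs at
least $1/2$, since $\PP(D_{2r}=8rB)\ge1/2$. Taking $\theta$ small makes the ratio
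larger than any given constant.
\end{proof}

\end{document}
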